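# Weight Decay Anneals the Branch Scale: Delayed Generalization in Deep Unscaled ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide residual network with a constant branch scale loses the ability to generalize as its depth $L$ grows, whereas the scales $L^{-\gamma}$ with $\gamma\in(1/2,1]$ give minimax rates. We show that ordinary weight decay turns the first kind of network into the second during training. With decay coefficient $\lambda$, the infinite-width predictor solves a Volterra equation whose kernel changes shape over time, independently of the labels. We determine its large-depth behavior. The network fits the training set at once and is nearly constant away from it until time $\log L/(4\lambda)$. Within a window of length $O(1/\lambda)$ it then switches to the interpolant of the one-hidden-layer tangent kernel, while the training error stays negligible. Around time $\log L/(2\lambda)$ it passes through a family of exponential mixtures of kernel ridge regressors, and afterwards it vanishes. Stopped at the right time, it attains the minimax rate for source exponents $s\le2$, with one value of $\lambda$ serving all large depths.

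## 1 Introduction

The factor $\alpha$ that multiplies the residual branches of a ResNet was introduced to stabilize training. Yu et al. (2024) showed that it also decides whether a very deep, wide ResNet can generalize. When $\alpha$ is constant, the Residual Neural Tangent Kernel (RNTK) degenerates to a constant plus a spike on the diagonal. When $\alpha=L^{-\gamma}$ with $\gamma\in(1/2,1]$, early-stopped gradient flow is minimax optimal. They mention weight decay as a substitute for the early stopping in this second result.

In a ReLU branch, however, the scale is not separate from the weights. Multiplying both weight matrices by $c>0$ has the same effect as multiplying $\alpha$ by $c^2$, and weight decay shrinks the weights. This suggests a question:

*Can weight decay supply the branch scaling that the architecture lacks, and if so, when?*

Neither standard model of weight decay in the kernel regime suggests that it can. Penalizing the distance to initialization gives ridge regression with the same degenerate kernel. In a homogeneous network, decay toward zero only multiplies the kernel by a scalar. A ResNet is not homogeneous, and we prove that it behaves differently. At time $t=\gamma\log L/(2\lambda)$ its effective branch scale is $\alpha L^{-\gamma}$, and for large $L$ it acts as follows.

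| Time exponent | Training error | Predictor |
|---|---|---|
| $0<\gamma<1/2$ | tends to $0$ | constant away from the data |
| $1/2<\gamma<1$ | tends to $0$ | one-hidden-layer kernel interpolant |
| $\gamma=1$ | positive | mixture of ridge regressors |
| $\gamma>1$ | that of the zero function | zero |

Apart from the transition point $\gamma=1/2$, the range recommended by Yu et al. as a design rule is thus the time interval during which an unscaled network predicts nontrivially.

### 1.1 Main Content and Contributions

1. *Wide limit under weight decay.* We derive the infinite-width dynamics (Theorem 2.1). They have memory, and they involve a kernel that couples two different branch scales.

2. *A sharp generalization delay.* We prove the table above and locate the onset of generalization at $\log L/(4\lambda)+O(1/\lambda)$ (Theorems 3.1 and 3.2, Corollary 3.3). This is grokking without feature learning, and without a random initial function that has to decay.

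3. *Minimax rates with a constant scale.* Weight decay and a stopping rule give the optimal rate at arbitrarily large depth (Theorem 3.5).

The main difficulty is the memory. While the network memorizes, its kernel is exponentially large in $L$ and its tangent features change quickly. Perturbation bounds of Grönwall type are then useless. We replace them by a monotonicity property of the two-scale kernel (Lemma B.1), which yields a Lyapunov functional with bounds uniform in depth.

### 1.2 Organization of the Paper

Sections 1.3 and 1.4 cover earlier work and notation. Section 2 gives the wide limit, Section 3 the results on generalization, and Section 4 the limitations. All proofs are in the appendices.

### 1.3 Related Works

**Residual branch scaling.** Huang et al. (2020) computed the RNTK and studied its degeneration. Hayou et al. (2021) and Belfer et al. (2024) analyzed scaled branches. Yu et al. (2024) connected these kernels to the excess risk of trained networks. In these kernel limits the branch scale stays fixed during training.

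**Weight decay in wide networks.** Hu et al. (2020) showed that penalizing the distance to initialization gives kernel ridge regression. The closest work to ours is Lewkowycz and Gur-Ari (2020). For homogeneous networks, and assuming a conjecture on large-width correlation functions, they showed that weight decay shrinks the tangent kernel by a scalar factor. They solved the resulting equation and raised the question of how its solution generalizes. Our late-time equation (C.5) is their equation for degree two. What we add is the change in the kernel's shape, the proof that the early phase is forgotten, and the risk bounds. Rescaling the parameters by $e^{\lambda t}$ is a device from Li and Arora (2020) and Lyu et al. (2024).

**Grokking.** Generalization long after fitting was reported by Power et al. (2022). Lyu et al. (2024) and Kumar et al. (2024) explain it by a passage from the kernel regime to feature learning. Boursier et al. (2025) describe slow norm minimization along interpolating solutions. Xu, Vardi and Safran (2026) prove grokking in ridge regression, where the delay comes from the decay of the random initialization. Recent work studies kernels that evolve under weight decay in response to the task (Pracher et al., 2026; arXiv:2612.44264). In our setting the initial output is zero, the kernel never depends on the labels, and depth causes the delay.

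### 1.4 Notations and Settings

**Fundamental settings.** The inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb S^{d-1}$, with $n,d\ge2$. The labels are $y_i=f_*(x_i)+\varepsilon_i$, with independent centered Gaussian noise of variance $\sigma^2\ge0$. The excess risk is $\mathcal E(f)=\|f-f_*\|_{L^2}^2$ under the uniform probability measure, so the best constant has risk $\operatorname{Var}(f_*)$. We write $X$ for the inputs and $\epsilon_X>0$ for their smallest pairwise distance. For vectors, $|y|$ is the Euclidean norm and $\|y\|_n=|y|/\sqrt n$.

**The shallow kernel.** Put
$$u(x,x')=\tfrac{1+x^\top x'}2=1-\tfrac{|x-x'|^2}4\in[0,1],$$
and define
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi,\qquad k=\frac{\kappa_1+u\kappa_0}2 .$$
Then $\kappa_1'=\kappa_0$ and $\kappa_1(u)\ge u$. All three functions have nonnegative Taylor coefficients and equal $1$ at $u=1$. Every even coefficient of $k$ is positive.

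A function of $u$ is also read as a kernel in $(x,x')$. In this sense $k$ is the normalized one-hidden-layer RNTK. Let $\mathcal H$ be its reproducing kernel Hilbert space, with Mercer eigenpairs $(\mu_j,e_j)$, and set $\|\sum_j f_je_j\|_{[\mathcal H]^s}^2=\sum_j f_j^2\mu_j^{-s}$.

**Constants.** Unless stated otherwise, $C$ depends only on $\alpha$, while $\tilde C$ depends on $\alpha$ and the training data. Neither depends on $L$, $\lambda$ or $t$.

## 2 Convergence of ResNets with Weight Decay to a Volterra Equation

### 2.1 Review of ResNet and RNTK

**Network architecture and initialization.** We use the model of Yu et al. (2024). For width $m$, depth $L$ and branch scale $a$, let
$$h^0=\frac{\mathbf A}{\sqrt m}\binom x1,\qquad h^\ell=h^{\ell-1}+\frac{\sqrt2\,a}{m}V^\ell\big(W^\ell h^{\ell-1}\big)_+,\qquad F(x;\theta,a)=\mathbf v^\top h^L .$$
All entries are initially i.i.d. standard Gaussian. The matrices $W^\ell,V^\ell$ are trained, while $\mathbf A$ and $\mathbf v$ are frozen. As in that paper, the predictor is the mirrored network
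$$f^m(x;\theta,a)=\big[F(x;\theta^{(1)},a)-F(x;\theta^{(2)},a)\big]/\sqrt2,$$
whose two copies start from the same values. Hence $f^m(\cdot\,;\theta_0,a)=0$ for every $a$.

**Training.** Fix a branch scale $\alpha>0$ and a decay coefficient $\lambda>0$. Let $\theta_t$ be any maximal absolutely continuous solution of
$$\dot\theta_t\in\frac1n\sum_{i=1}^n\big(y_i-f^m(x_i;\theta_t,\alpha)\big)\,\partial f^m(x_i;\theta_t,\alpha)-\lambda\theta_t, \tag{1}$$
where $\partial$ is the Clarke subdifferential in $\theta$. Write $f^m_t=f^m(\cdot\,;\theta_t,\alpha)$.

**The two-scale kernel.** For $a,b\ge0$, put
$$N=\sqrt{(1+a^2)(1+b^2)},\qquad G(u)=\frac{u+ab\,\kappa_1(u)}N,\qquad u_0=u,\quad u_\ell=G(u_{\ell-1}),$$
and define
$$k_{a,b}(u)=\frac1L\sum_{\ell=0}^{L-1}N^\ell\,k(u_\ell)\prod_{i=\ell+1}^{L-1}\big(1+ab\,\kappa_0(u_i)\big). \tag{2}$$
The RNTK at scale $a$ is $4La^2k_{a,a}$. Also $k_{0,0}=k$ and $k_{a,a}(1)=(1+a^2)^{L-1}$.

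### 2.2 Weight Decay Anneals the Branch Scale

Three functions of time govern the dynamics:
$$a_t=\alpha e^{-2\lambda t},\qquad T_t=\frac{La_t^2}{1+a_t^2},\qquad \rho_t=\frac{\lambda e^{2\lambda t}}{2L\alpha^2}.$$
We call them the effective scale, the effective depth and the effective ridge. Let $f_t$ be the unique continuous solution of the linear Volterra equation
$$f_t(x)=\frac{4L\alpha a_t}{n}\int_0^t\sum_{i=1}^n k_{a_t,a_{t'}}(x,x_i)\,\big(y_i-f_{t'}(x_i)\big)\,dt' . \tag{3}$$
At $\lambda=0$ this would be the usual RNTK gradient flow.

**Theorem 2.1.** *Fix the data, $L$, $\alpha$, $\lambda$ and $t$. As $m\to\infty$, the solution of (1) exists up to time $t$ with probability tending to one. Moreover, $f_t^m(x)\to f_t(x)$ for every $x$ and $\|f^m_t-f_t\|_{L^2}\to0$, both in probability.*

So the training error and the excess risk of a sufficiently wide network are close to those of $f_t$.

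## 3 Effects of Weight Decay on Generalization

### 3.1 The Network Memorizes While the Effective Depth Is Large

**Theorem 3.1.**

*(a) For all $t>0$,*
$$|y-f_t(X)|\le\tilde C\rho_t\Big(1+\frac1{\lambda t}\Big).$$

*(b) There are numbers $b_t$ with the following property. If $0<\epsilon\le\epsilon_X$ and $T_t\ge Cn^2\epsilon^{-6}$, then every $x$ at distance at least $\epsilon$ from all training inputs satisfies*
$$|f_t(x)-b_t|\le\frac{Cn\|y\|_n}{\epsilon^3\sqrt{T_t}} .$$

At any fixed time $\rho_t$ is of order $1/L$. A deep network therefore fits the data almost immediately, and it keeps fitting them until $\rho_t$ is of order one.

### 3.2 It Becomes a Shallow Kernel Method When the Effective Depth Is Small

Let $\hat f_\eta(x)=k(x,X)\big(k(X,X)+n\eta I\big)^{-1}y$ be kernel ridge regression with the shallow kernel. In particular, $\hat f_0$ is the minimum-norm interpolant. Define the exponential mixture
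$$g_\rho=\int_0^\infty e^{-v}\,\hat f_{v\rho}\,dv .$$

**Theorem 3.2.** *Whenever $T_t\le1$,*
$$\sup_x|f_t(x)-g_{\rho_t}(x)|\le\tilde C\sqrt{T_t}\,\log(e/T_t).$$

**Corollary 3.3.** *Fix the data, $\alpha$ and $\lambda$. Put $t=\gamma\log L/(2\lambda)$ and let $L\to\infty$.*

1. *If $0<\gamma<1$, then $f_t(X)\to y$.*
2. *If $0<\gamma<1/2$, then $\liminf\mathcal E(f_t)\ge\operatorname{Var}(f_*)$.*
3. *Uniformly on the sphere, $f_t$ tends to $\hat f_0$ if $1/2<\gamma<1$, to $g_{\lambda/(2\alpha^2)}$ if $\gamma=1$, and to $0$ if $\gamma>1$.*

*Furthermore, let $\mathcal E(\hat f_0)<E<\operatorname{Var}(f_*)$. The first time at which $\mathcal E(f_t)\le E$ equals*
$$\frac{\log L}{4\lambda}+O\Big(\frac1\lambda\Big)$$
*for all large $L$. The implied constant does not depend on $L$ or $\lambda$.*

Such levels $E$ exist in the noiseless problem. If $\sigma=0$ and $f_*\in\mathcal H$, then for large $n$, with probability at least $1-1/n$,
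$$\mathcal E(\hat f_0)\le C_d\|f_*\|_{\mathcal H}^2\Big(\frac{\log n}n\Big)^{d/(d-1)}. \tag{4}$$
This standard bound is rederived in Appendix D. For a nonconstant target, the risk therefore falls from at least $\operatorname{Var}(f_*)-o(1)$ to the level (4) while the training error remains negligible.

### 3.3 Constant Scaling with Weight Decay Achieves the Minimax Rate

For noisy labels we stop near $\gamma=1$. There the approximation can be made independent of the geometry of the inputs.

**Proposition 3.4.** *Suppose $L\alpha^2\ge1$, and put $\omega=\lambda^2/(4L\alpha^2)$. There is an absolute constant $C$ such that, whenever $\omega^{1/6}\le\rho_t\le1$,*
$$\sup_x|f_t(x)-g_{\rho_t}(x)|\le C\|y\|_n\,\omega^{1/12}/\rho_t .$$

**Theorem 3.5.** *Let $0<s\le2$ and $\|f_*\|_{[\mathcal H]^s}\le R$, and put $\rho_*=n^{-d/((s+1)d-1)}$. Suppose that*
$$L\alpha^2\ge1,\qquad 0<\lambda\le2\alpha\sqrt L\,\rho_*^{6+3s},$$
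*and stop at*
$$t_*=\frac1{2\lambda}\log\frac{2L\alpha^2\rho_*}{\lambda}.$$
*For $\delta\in(0,1)$, $n\ge n_0(d,s,\delta)$ and all sufficiently large $m$, with probability at least $1-\delta$,*
$$\mathcal E(f^m_{t_*})\le C\,\delta^{-1}\,n^{-\frac{sd}{(s+1)d-1}},$$
*where $C$ depends only on $d,s,R,\sigma$.*

For $\sigma>0$ this is the minimax rate (Zhang et al., 2024), and it is the rate that Yu et al. obtain with decaying scales. Since $\rho_*^{6+3s}\ge n^{-12}$, the single choice $\lambda=n^{-12}$ works for every $L$ and $\alpha$ with $L\alpha^2\ge1$. Any fixed $\lambda$ works once $L\alpha^2\ge\max(1,\lambda^2n^{24})$. We have not optimized these exponents.

### 3.4 Further Discussion

Regularizing the initial kernel cannot produce these results. Let $\bar r=k_{\alpha,\alpha}/k_{\alpha,\alpha}(1)$ be the normalized RNTK, and consider any estimator $\bar r(x,X)\,\Phi(\bar r(X,X))\,y$ with $|z\Phi(z)|\le1$. This class contains early stopping and ridge regression. By Lemmas B.3 and B.4, such an estimator is within $\tilde C\epsilon^{-3}/L$ of a constant at all points $\epsilon$-far from the data. Weight decay succeeds because it shrinks the branches relative to the skip connections.

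Weight decay also reverses the usual role of time. Under early stopping, regularization weakens as training proceeds. Here $\rho_t$ increases, so the network interpolates the noise first and smooths it out later.

## 4 Discussion

**Conclusion.** In a wide ResNet with weight decay, the branch scale is a dynamical quantity. A constant scale then postpones generalization by a time logarithmic in the depth, but it does not prevent it.

**Limitations.** The width tends to infinity first, and we give no rate in $m$. In particular, the collapse for $\gamma>1$ says nothing about $t\to\infty$ at fixed width. We rely on the mirrored initialization and on frozen input and output layers. The constants $\tilde C$ may be very large, although Theorem 3.1(b) and Theorem 3.5 require only polynomial depth. We do not describe the profile of the transition at $\gamma=1/2$, and we do not treat $s>2$. No experiments are reported.

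## A Proof of Theorem 2.1

In this appendix, constants may depend on everything except $m$. The two lemmas adapt standard arguments: Gaussian conditioning (Yang, 2020) and counting activation flips (Allen-Zhu et al., 2019).

For one copy of the network, let $D^\ell$ be the diagonal matrix of indicators of $W^\ell h^{\ell-1}>0$. Put $\delta^\ell=\partial F/\partial h^\ell$ and $p^\ell=(V^\ell)^\top\delta^\ell/\sqrt m$. Where no preactivation vanishes,
$$\delta^L=\mathbf v,\qquad \delta^{\ell-1}=\delta^\ell+a\sqrt{2/m}\,(W^\ell)^\top D^\ell p^\ell,$$
$$\nabla_{V^\ell}F=\tfrac{\sqrt2a}m\,\delta^\ell(W^\ell h^{\ell-1})_+^\top,\qquad \nabla_{W^\ell}F=a\sqrt{2/m}\,D^\ell p^\ell(h^{\ell-1})^\top. \tag{A.1}$$
Such parameters have full measure. Clarke subgradients are therefore convex combinations of limits of these gradients.

Let $\mathcal A_m$ be the event that $\mathbf A$, $\mathbf v$ and all initial weight matrices have operator norm at most $3\sqrt m$. Its probability tends to one. On $\mathcal A_m$, for $\|\theta-\theta_0\|<\sqrt m$, every $x$ and every $a\le\alpha$, induction over layers gives $|h^\ell|\le C$ and $|\delta^\ell|,|p^\ell|\le C\sqrt m$. Thus all subgradients of $f^m$ have norm at most $C$ there.

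### A.1 Initialization

**Lemma A.1.** *Fix $(x,a)$ and $(x',b)$, and mark quantities belonging to the second pair with a prime. At initialization, in probability,*
$$\langle h^\ell,h'^\ell\rangle\to2N^\ell u_\ell,\qquad \big\langle\nabla f^m(x;\theta_0,a),\nabla f^m(x';\theta_0,b)\big\rangle\to4Lab\,k_{a,b}(x,x').$$

*Proof.* The first limit follows by induction from the conditional law of large numbers. Indeed, for standard Gaussians $Z,Z'$ with correlation $u$, we have $2\,\mathbb E Z_+Z'_+=\kappa_1(u)$, and the cross terms are $O_P(m^{-1/2})$. Likewise, the fraction of neurons in layer $\ell$ that are active for both pairs tends to $\kappa_0(u_{\ell-1})/2$.

The two forward passes apply each weight matrix $M$ to at most two vectors. Let $P$ project onto their span, and put $\tilde M=M(I-P)+M'P$ with $M'$ an independent copy of $M$. The matrices $\tilde M$ are independent standard Gaussian matrices, and they are independent of the forward passes. Define $\tilde\delta^\ell,\tilde p^\ell$ by the backward recursion with these matrices and the original $D^\ell$.

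Each $M-\tilde M$ has rank at most two and norm $O_P(\sqrt m)$. Hence $\delta^\ell-\tilde\delta^\ell$ and $p^\ell-\tilde p^\ell$ are obtained by applying to $\mathbf v$ matrices of bounded rank and norm $O_P(1)$. These matrices are independent of $\mathbf v$, so both differences have norm $O_P(1)$.

Given the forward passes and the later backward steps, the coordinates of $(\tilde p^\ell,\tilde p'^\ell)$ are i.i.d. Gaussian pairs with covariance $\langle\tilde\delta^\ell,\tilde\delta'^\ell\rangle/m$. Backward induction now gives
$$\tfrac1m\langle\delta^\ell,\delta'^\ell\rangle\to B_\ell:=\prod_{i=\ell}^{L-1}\big(1+ab\,\kappa_0(u_i)\big),\qquad \tfrac2m\langle D^\ell p^\ell,D'^\ell p'^\ell\rangle\to B_\ell\,\kappa_0(u_{\ell-1}).$$
By (A.1), layer $\ell$ contributes $4ab\,B_\ell N^{\ell-1}k(u_{\ell-1})$ in the limit. Summing gives (2). Mirroring does not change the inner product. ∎

### A.2 During Training

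**Lemma A.2.** *Fix $x$, $a$ and a radius $r$. Let $\Delta_m(x,a)$ be the supremum of $\|\zeta-\nabla f^m(x;\theta_0,a)\|$ over $\|\theta-\theta_0\|\le r$ and $\zeta\in\partial f^m(x;\theta,a)$. Then $\Delta_m(x,a)\to0$ in probability.*

*Proof.* It suffices to consider parameters without vanishing preactivations in the ball of radius $r+1$. All bounds below are uniform over that ball.

On $\mathcal A_m$, forward induction shows that $h^\ell$ changes by at most $C/\sqrt m$ and that $W^\ell h^{\ell-1}$ changes by at most $C$, in Euclidean norm. The initial preactivations are conditionally i.i.d. Gaussian, with variance tending to a positive limit. So $O_P(m^{2/3})$ of them lie in $[-m^{-1/3},m^{-1/3}]$. At most $Cm^{2/3}$ of the others can change sign.

The initial $p^\ell$ is within $O_P(1)$ of $\tilde p^\ell$, whose entries are at most $O_P(\sqrt{\log m})$. Therefore $|(D^\ell-D_0^\ell)p_0^\ell|=o_P(\sqrt m)$. Backward induction shows that $\delta^\ell$ and $D^\ell p^\ell$ change by $o_P(\sqrt m)$. The claim follows from (A.1). ∎

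### A.3 Passing to the Limit

From now on we use the time $\tau=2\lambda t$, and subscripts $\tau,\xi$ refer to it. Thus $a_\tau=\alpha e^{-\tau}$ and $\dot\rho_\tau=\rho_\tau$. Put
$$\Gamma_u(\tau,\xi)=\frac{k_{a_\tau,a_\xi}(u)}{n\rho_\tau},\qquad z_\tau=y-f_\tau(X).$$
Equation (3) becomes
$$f_\tau(x)=\int_0^\tau\sum_i\Gamma_{u(x,x_i)}(\tau,\xi)\,z_{\xi,i}\,d\xi. \tag{A.2}$$

Let $\vartheta_\tau=e^{\lambda t}\theta_t$. Homogeneity of the branches gives $f_\tau^m=f^m(\cdot\,;\vartheta_\tau,a_\tau)$. With $z^m_\tau=y-f^m_\tau(X)$, equation (1) becomes
$$\dot\vartheta_\tau\in\frac{e^\tau}{2\lambda n}\sum_iz^m_{\tau,i}\,\partial f^m(x_i;\vartheta_\tau,a_\tau).$$

Work on $\mathcal A_m$ and on a fixed bounded time interval. Since $f^m(\cdot\,;\theta_0,a)=0$, we have $|f^m_\tau|\le C\|\vartheta_\tau-\theta_0\|$ as long as $\|\vartheta_\tau-\theta_0\|<\sqrt m$. Grönwall's inequality then bounds $\|\vartheta_\tau-\theta_0\|$ by a radius $r$ independent of $m$. For large $m$, the solution therefore exists on the whole interval and $f^m_\tau$ is uniformly bounded.

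The mean value theorem for Lipschitz functions gives
$$\big|f^m_\tau(x)-\langle\nabla f^m(x;\theta_0,a_\tau),\vartheta_\tau-\theta_0\rangle\big|\le r\Delta_m(x,a_\tau).$$
Write $\vartheta_\tau-\theta_0$ as the integral of $\dot\vartheta_\xi$, and note that $4La_\tau a_\xi e^\xi/(2\lambda)=1/\rho_\tau$. It follows that $f^m_\tau$ satisfies (A.2), with $z^m$ in place of $z$, up to a uniformly bounded error.

By Lemmas A.1 and A.2 and dominated convergence in $\xi$, this error tends to zero in probability for every $(\tau,x)$. Grönwall's inequality and dominated convergence give $\int_0^\tau|z^m_\xi-z_\xi|\,d\xi\to0$. Hence $f^m_\tau(x)\to f_\tau(x)$. Dominated convergence in $x$ gives the $L^2$ statement. ∎

## B Properties of the Two-Scale Kernel

Write
$$q=\frac{a^2}{1+a^2},\qquad T=Lq,\qquad \beta=\max(1,T/20),\qquad \mathsf D=a\,\partial_a .$$
Since $G'=(1+ab\kappa_0)/N$, formula (2) reads
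$$k_{a,b}(u)=\frac{N^{L-1}}L\sum_{\ell=0}^{L-1}k(u_\ell)\prod_{i=\ell+1}^{L-1}G'(u_i). \tag{B.1}$$
For $0<a<b$ we have $u_\ell\le G(1)<1$ when $\ell\ge1$. Thus $\mathsf Dk_{a,b}(u)$ exists and is continuous on $u\in[0,1]$.

### B.1 Dependence on the Scale

**Lemma B.1.** *For $0<a<b$, the function $u\mapsto(\mathsf D-\beta)\big[a\,k_{a,b}(u)\big]$ is nonnegative and nondecreasing on $[0,1]$.*

*Proof.* We have $\mathsf D\log N=q$. At fixed $u$,
$$\mathsf DG(u)=\frac{ab\,\kappa_1(u)-a^2u}{(1+a^2)N}\ge0.$$
As $G$ is increasing, $\mathsf Du_\ell\ge0$ for every $\ell$.

Let $u<1$. By (B.1) and the chain rule, both $k_{a,b}$ and $\partial_uk_{a,b}$ are sums of nonnegative terms. Each term is the product of:

- the factor $N^{L-1}/L$;
- one factor $k(u_\ell)$ or $k'(u_\ell)$;
- at most one factor $G''(u_j)$;
- at most $2(L-1)$ factors $G'(u_i)$, with each index $i\in\{0,\dots,L-1\}$ used at most twice.

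The first factor has $\mathsf D\log$ equal to $(L-1)q$. The second and third are nondecreasing in $a$, because $k,k',\kappa_0'$ are nondecreasing on $[0,1)$ and $\mathsf D\log(ab/N)=1-q\ge0$. For the remaining factors,
$$\mathsf D\log G'(u_i)\ge-q+\frac{ab\,\kappa_0(u_i)}{1+ab\,\kappa_0(u_i)}\ge-q\big(1-\kappa_0(u_i)\big)\ge-\frac q2. \tag{B.2}$$
The last step uses $u_i\ge0$, which the input bias guarantees. So every term has $\mathsf D\log\ge0$.

We now improve this bound. If $b\ge2a$, then $ab\kappa_0\ge a^2$, so the first lower bound in (B.2) is nonnegative. Every term then has $\mathsf D\log\ge T-1$.

If $b\le2a$, then $N-1\le(a^2+b^2)/2\le5ab/4$. Using $\kappa_1\ge1/\pi$ and $N\ge1/(1-q)$, we get
$$u_i\ge\frac{ab}{\pi(N-1)}(1-N^{-i})\ge\frac4{5\pi}(1-e^{-qi}).$$
For $i\ge1/q$ this gives $u_i\ge0.16$, and hence $\kappa_0(u_i)\ge0.55$. At most $1/q+1$ indices are smaller than $1/q$. So every term has
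$$\mathsf D\log\ \ge\ (L-1)q-0.9\,Lq-0.1\,q(1/q+1)\ \ge\ 0.1\,T-1.2 .$$

Including the factor $a$, every term has $\mathsf D\log\ge\max(1,\,0.1T-0.2)\ge\beta$. Continuity extends the conclusion to $u=1$. ∎

**Lemma B.2.** *For $0<a<b\le\alpha$, with $T_b=Lb^2/(1+b^2)$,*
$$\mathsf D\log k_{a,b}(u)\le C\sqrt T\,(1+\sqrt T)(1+\sqrt{T_b}).$$

*Proof.* Let $\psi_\ell(a,b;u)=\arccos u_\ell$. By Lemma A.1 it is a limit of angles between vectors. The triangle inequality for angles therefore gives
$$|\psi_\ell(a,b;u)-\psi_\ell(a',b;u)|\le\psi_\ell(a,a';1).$$

For the scales $a,a'$, put $\phi=\arctan a-\arctan a'$. Then $G(u)\ge u\cos\phi$, so $\cos\psi_\ell(a,a';1)\ge\cos^\ell\phi$. Letting $a'\to a$ yields
$$|\mathsf D\psi_\ell|\le\frac{\sqrt\ell\,a}{1+a^2}\le\sqrt T .$$

On $[0,\pi/2]$ we have $|\frac{d}{d\psi}\log k(\cos\psi)|\le8$, and $\kappa_0(\cos\psi)=1-\psi/\pi$. Each term of (2) thus has $\mathsf D\log$ at most $T+8\sqrt T+Lab(1+\sqrt T)$. Finally, $Lab\le(1+\alpha^2)\sqrt{TT_b}$. ∎

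### B.2 Equal Scales

Let $\bar r_a=k_{a,a}/k_{a,a}(1)$. For equal scales, $G(u)=u+q\varphi(u)$, where $\varphi=\kappa_1-u$ is decreasing and
$$\varphi(\cos\psi)=\frac1\pi\int_0^\psi w\sin w\,dw\in\Big[\frac{2\psi^3}{3\pi^2},\frac{\psi^3}{3\pi}\Big]\qquad(0\le\psi\le\pi/2).$$

**Lemma B.3.** *If $u\le1-\epsilon^2/4$, then $0\le\bar r_a(u)-\bar r_a(0)\le C/(\epsilon^3T)$. If $T\ge2$, then $\bar r_a(0)\le29/30$.*

*Proof.* Let $\bar u=1-\epsilon^2/4$, so that $\varphi(\bar u)\ge\epsilon^3/42$. Let $o_\ell=G^\ell(0)$ and $j=\lceil1/(q\varphi(\bar u))\rceil$. Each step taken below $\bar u$ gains at least $q\varphi(\bar u)$, so $o_j\ge\bar u$. By monotonicity,
$$L\bar r_a(u)\le L\bar r_a(o_j)=\sum_{\ell=j}^{L+j-1}k(o_\ell)\prod_{i=\ell+1}^{L+j-1}G'(o_i).$$
All factors are at most $1$. The terms with $\ell\le L-1$ sum to at most $L\bar r_a(0)$, and there are at most $j$ other terms. Since $j/L\le C/(\epsilon^3T)$, the first claim follows.

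For the second claim, the inequality $\psi^2\le\frac{\pi^2}4(1-\cos\psi)$ gives $\varphi(u)\le\frac12(1-u)^{3/2}$. Since $(1-w)^{-1/2}\le1+w$ on $[0,1/2]$, it follows that
$$(1-o_{\ell+1})^{-1/2}\le(1-o_\ell)^{-1/2}+q/2 .$$
Hence $\arccos o_\ell\ge(1+T/2)^{-1}\ge1/T$ for $\ell\le L$, and so $G'(o_\ell)\le1-1/(\pi L)$. As $L\ge2$,
$$\bar r_a(0)\le\frac1L\sum_{i=0}^{L-1}\Big(1-\frac1{\pi L}\Big)^i\le1-\frac{L-1}{4\pi L}\le\frac{29}{30}.\qquad∎$$

**Lemma B.4.** *There is $\Lambda>0$, depending only on $\alpha$ and $X$, such that $\bar r_a(X,X)\succeq\Lambda I$ for all $L$ and all $a\in[0,\alpha]$.*

*Proof.* By Lemma B.3, $\bar r_a(X,X)$ is within $Cn/(\epsilon_X^3T)$ in norm of $\bar r_a(0)\mathbf 1\mathbf 1^\top+(1-\bar r_a(0))I$. So it dominates $I/60$ once $T$ exceeds some $T_1=T_1(X)$.

Suppose $T\le T_1$. Choose an even $j$ with $n(1-\epsilon_X^2/4)^j\le1/2$. The $j$-th entrywise power of the matrix $u(X,X)$ then dominates $I/2$, and all entrywise powers are positive semidefinite.

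All Taylor coefficients in (B.1) are nonnegative. Coefficientwise, $G\ge(1-q)u$ and $G'\ge1-q$. So the coefficient of $u^j$ in $\bar r_a$ is at least $k_j(1-q)^{L(j+1)}$, where $k_j>0$ is that of $k$. Since $(1-q)^L\ge e^{-(1+\alpha^2)T_1}$, the claim follows. ∎

### B.3 Small Scales

**Lemma B.5.** *If $0\le a,b\le b_0$ and $Lb_0^2\le B$, then $|k_{a,b}(u)-k(u)|\le C_B\sqrt{Lb_0^2}$, where $C_B$ depends only on $B$.*

*Proof.* We have $|G(u)-u|\le2b_0^2$, so $|u_\ell-u|\le2Lb_0^2$. The factors multiplying $k(u_\ell)$ in (2) have product in $[1,e^{Lb_0^2}]$. Finally, $k$ is Hölder continuous of order $1/2$. ∎

## C Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

Scalar Volterra equations whose kernels decrease in the forward time variable have well-known positivity properties (Gripenberg et al., 1990). We use that idea on two invariant subspaces and control the coupling between them.

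### C.1 Preliminaries

Let $\boldsymbol\Gamma(\tau,\xi)$ be the matrix with entries $\Gamma_{u(x_i,x_j)}(\tau,\xi)$. Then
$$z_\tau+\int_0^\tau\boldsymbol\Gamma(\tau,\xi)z_\xi\,d\xi=y. \tag{C.1}$$
Put $\beta_\tau=\max(1,T_\tau/20)$. The kernel $\Gamma_u(\tau,\xi)$ is a constant multiple of $a_\tau k_{a_\tau,a_\xi}(u)$, and $\partial_\tau=-\mathsf D$. So Lemma B.1 says that
$$S_u(\tau,\xi):=-(\partial_\tau+\beta_\tau)\Gamma_u(\tau,\xi)\ \text{ is nonnegative and nondecreasing in }u. \tag{C.2}$$
By Lemma B.2, $\partial_\tau\Gamma_u$ is bounded on bounded time intervals. Hence $z$ is locally Lipschitz, and the differential inequalities below hold almost everywhere.

Define
$$A_\tau=\Gamma_1(\tau,\tau),\qquad \nu_\tau=A_\tau|z_\tau|,\qquad Y(\tau,\xi)=\exp\Big(-\int_\xi^\tau\beta\Big),\qquad Q_\tau=\int_0^\tau Y(\tau,\xi)\nu_\xi\,d\xi .$$
By (C.2), $\Gamma_1(\tau,\xi)\le Y(\tau,\xi)A_\xi$. We also use
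$$\frac2{1+\alpha^2}\le-\frac d{d\tau}\log T_\tau\le2 .$$

### C.2 Large Effective Depth

Fix $\epsilon\le\epsilon_X$ and put $\bar u=1-\epsilon^2/4$.

**Lemma C.1.** *There is $C_1=C_1(\alpha)$ such that $T^*:=C_1n^2\epsilon^{-6}\ge40$ and, whenever $T_\tau\ge T^*$,*
$$|z_\tau|\le4|y|,\qquad Q_\tau\le C\sqrt{T_\tau}\,|y| .$$

*Proof.* **Step 1: a Lyapunov functional.** Write
$$\boldsymbol\Gamma=\Gamma_0\mathbf 1\mathbf 1^\top+(\Gamma_1-\Gamma_0)I+\mathbf E,\qquad \bar E=\Gamma_{\bar u}-\Gamma_0,\qquad \bar S=S_{\bar u}-S_0 .$$
By monotonicity in $u$ and (C.2),
$$\|\mathbf E\|\le n\bar E,\qquad \|(\partial_\tau+\beta)\mathbf E\|\le n\bar S .$$

Split $z=z^\parallel+z^\perp$ along $\mathbf 1$ and its orthogonal complement. On these subspaces $\boldsymbol\Gamma-\mathbf E$ acts by the scalars
$$\Gamma^\parallel=\Gamma_1+(n-1)\Gamma_0,\qquad \Gamma^\perp=\Gamma_1-\Gamma_0 .$$
For $\bullet\in\{\parallel,\perp\}$, (C.2) gives $S^\bullet:=-(\partial_\tau+\beta)\Gamma^\bullet\ge0$.

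In what follows, integrals run over $\xi\in[0,\tau]$. Apply $\partial_\tau+\beta$ to (C.1), project, and take norms:
$$(\partial_\tau+\beta)|z^\bullet|\le-\Gamma^\bullet(\tau,\tau)|z^\bullet|+\int S^\bullet|z^\bullet|+\beta|y|+n\bar E(\tau,\tau)|z|+n\int\bar S|z| .$$
We also have the identities
$$(\partial_\tau+\beta)\int\Gamma^\bullet|z^\bullet|=\Gamma^\bullet(\tau,\tau)|z^\bullet|-\int S^\bullet|z^\bullet|,$$
$$(\partial_\tau+\beta)\int\bar E|z|=\bar E(\tau,\tau)|z|-\int\bar S|z| .$$
Define
$$\mathcal L_\tau=\sum_{\bullet}\Big(|z^\bullet_\tau|+\int\Gamma^\bullet|z^\bullet|\Big)+2n\int\bar E|z| .$$
Adding these relations cancels all the integrals and leaves
$$(\partial_\tau+\beta)\mathcal L\le2\beta|y|+4n\bar E(\tau,\tau)|z| .$$
By Lemma B.3, $\bar E(\tau,\tau)\le C\epsilon^{-3}A_\tau/T_\tau$. Since $\mathcal L_0\le2|y|$ and $T_\tau$ decreases,
$$\mathcal L_\tau\le2|y|+Cn\epsilon^{-3}Q_\tau/T_\tau. \tag{C.3}$$

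**Step 2: bounding $Q$ by $\mathcal L$.** Suppose $T_\tau\ge40$. Put $w(\tau)=c_0T_\tau^{-3/2}$, with a small constant $c_0=c_0(\alpha)\le1$.

For $\xi\in[\tau-w(\tau),\tau]$ with $\xi\ge0$, we have $T_\xi\le e^2T_\tau$. Lemma B.2 then gives
$$-\partial_{\tau'}\log\Gamma_1(\tau',\xi)\le CT_\tau^{3/2}\qquad(\xi<\tau'\le\tau).$$
For small $c_0$ this implies $\Gamma_1(\tau,\xi)\ge\frac{59}{60}A_\xi$. By (C.2) and Lemma B.3, $\Gamma_0(\tau,\xi)\le\Gamma_0(\xi,\xi)\le\frac{29}{30}A_\xi$.

Thus $\Gamma^\parallel\ge\Gamma^\perp\ge A_\xi/60$ on this window. So the integral of $\nu$ over the window is at most $60\mathcal L_\tau$.

Cover $[0,\tau]$ by finitely many such windows, with right endpoints $\xi_0=\tau$ and $\xi_{j+1}=\xi_j-w(\xi_j)$. With $\mathcal L^*_\tau=\sup_{\xi\le\tau}\mathcal L_\xi$, we obtain
$$Q_\tau\le60\,\mathcal L_\tau^*\sum_jY(\tau,\xi_j).$$
Put $\chi_j=\beta_{\xi_j}w(\xi_j)=c_0T_{\xi_j}^{-1/2}/20\le1$. Since $\beta$ is nonincreasing and at least $2$ on $[0,\tau]$,
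$$Y(\tau,\xi_j)\le e^{-\sum_{i<j}\chi_i},\qquad \sqrt{T_{\xi_j}}\le e^{\tau-\xi_j}\sqrt{T_\tau}\le Y(\tau,\xi_j)^{-1/2}\sqrt{T_\tau}.$$
Multiplying each term by $1=20\chi_j\sqrt{T_{\xi_j}}/c_0$ gives
$$\sum_jY(\tau,\xi_j)\le C\sqrt{T_\tau}\sum_j\chi_j\,e^{-\frac12\sum_{i<j}\chi_i}\le C\sqrt{T_\tau}.$$
Hence $Q_\tau\le C\sqrt{T_\tau}\,\mathcal L^*_\tau$.

**Step 3: closing the estimate.** Insert this into (C.3) and take the supremum over earlier times. For $T_\tau\ge T^*$ we get
$$\mathcal L_\tau^*\le2|y|+CC_1^{-1/2}\mathcal L_\tau^* .$$
Choosing $C_1$ large gives $\mathcal L^*_\tau\le4|y|$, which proves both bounds. ∎

*Proof of Theorem 3.1(b).* Put $b_\tau=\int_0^\tau\Gamma_0(\tau,\xi)\,\mathbf 1^\top z_\xi\,d\xi$. By (C.2), $\bar E(\tau,\xi)\le Y(\tau,\xi)\bar E(\xi,\xi)$. If $x$ is $\epsilon$-far from the data, then
$$|f_\tau(x)-b_\tau|\le\sqrt n\int_0^\tau\bar E|z|\le C\sqrt n\,\epsilon^{-3}Q_\tau/T_\tau .$$
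Lemma C.1 completes the proof. ∎

### C.3 Crossing the Transition

Take $\epsilon=\epsilon_X$, and let $\tau_0=\inf\{\tau\ge0:T_\tau\le T^*\}$. Then $\alpha^2/(1+\alpha^2)\le T_{\tau_0}\le T^*$. So for $\tau\ge\tau_0$,
$$\tilde C^{-1}e^{-(\tau-\tau_0)}\le\sqrt{T_\tau}\le\tilde Ce^{-(\tau-\tau_0)}. \tag{C.4}$$
For such $\tau$, separate the old and new contributions:
$$M_\tau=\int_0^{\tau_0}\Gamma_1(\tau,\xi)|z_\xi|\,d\xi,\qquad P_\tau=\int_{\tau_0}^\tau e^{-(\tau-\xi)}\nu_\xi\,d\xi .$$

**Lemma C.2.** *For $\tau\ge\tau_0$, we have $M_\tau\le\tilde Ce^{-(\tau-\tau_0)}$ and $P_\tau\le\tilde C$. Consequently, $Q_\tau\le\tilde C(1+\sqrt{T_\tau})$ for all $\tau\ge0$.*

*Proof.* By Lemma C.1, or trivially if $\tau_0=0$, both $|z_{\tau_0}|$ and $Q_{\tau_0}$ are at most $\tilde C$. Since $M_\tau\le Y(\tau,\tau_0)Q_{\tau_0}$, the first bound follows.

The function $\hat S_u=-(\partial_\tau+1)\Gamma_u=S_u+(\beta-1)\Gamma_u$ is nonnegative and nondecreasing in $u$. Apply $\partial_\tau+1$ to (C.1) and use Lemma B.4:
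$$(\partial_\tau+1)|z|\le|y|-\Lambda\nu+n\int_0^\tau\hat S_1|z| .$$
Also,
$$(\partial_\tau+1)M=-\int_0^{\tau_0}\hat S_1|z|,\qquad (\partial_\tau+1)P=\nu .$$
For $\xi\ge\tau_0$, Lemma B.2 gives $\hat S_1(\tau,\xi)\le\tilde C\sqrt{T_\tau}\,e^{-(\tau-\xi)}A_\xi$. Therefore $\mathcal K=|z|+nM+\Lambda P$ satisfies
$$(\partial_\tau+1)\mathcal K\le|y|+\tilde C\sqrt{T_\tau}\,\mathcal K .$$
By (C.4), $\int_{\tau_0}^\infty\sqrt{T_\tau}\,d\tau\le\tilde C$. Grönwall's inequality gives $\mathcal K\le\tilde C$. Finally, $Q_\tau\le Q_{\tau_0}+P_\tau$ for $\tau\ge\tau_0$, and Lemma C.1 covers earlier times. ∎

*Proof of Theorem 3.1(a).* Differentiating (C.1), and using (C.2) with Lemmas B.2 and B.4, gives
$$\frac d{d\tau}|z|\le-\Lambda A_\tau|z|+\tilde C(1+T_\tau)\int_0^\tau(1+\sqrt{T_\xi})\,Y(\tau,\xi)\,\nu_\xi\,d\xi .$$
Split the integral into unit intervals with right endpoints $\tau-j$. By Lemma C.2, it is at most
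$$\tilde C\sum_j(1+T_{\tau-j})\,Y(\tau,\tau-j).$$

We have $-\frac d{d\xi}\log(1+T_\xi)\le2\min(1,T_\xi)$. This is at most $\beta_\xi/2$ except when $1/4<T_\xi<80$, which lasts a time at most $C$. Hence
$$(1+T_\xi)\,Y(\tau,\xi)^{1/2}\le C(1+T_\tau).$$
Since $Y(\tau,\tau-j)^{1/2}\le e^{-j/2}$, the sum is at most $\tilde C(1+T_\tau)$.

On the other hand, $n\rho_\tau A_\tau=(1+a_\tau^2)^{L-1}\ge e^{T_\tau-1}$, which dominates $(1+T_\tau)^2$ up to a constant. Therefore
$$\frac d{d\tau}|z|\le-\Lambda A_\tau\big(|z|-\tilde C\rho_\tau\big).$$
As $\rho$ increases and $\int_0^\tau A_\xi\,d\xi\ge\tau/(n\rho_\tau)$,
$$|z_\tau|\le\tilde C\rho_\tau+|y|e^{-\Lambda\tau/(n\rho_\tau)}\le\tilde C\rho_\tau(1+1/\tau).\qquad∎$$

### C.4 Small Effective Depth

Let $K=k(X,X)/n$. Lemma B.4 with $a=0$ gives $K\succeq(\Lambda/n)I$. Put
$$c^*_\tau=\int_0^\infty e^{-v}(K+v\rho_\tau I)^{-1}y\,dv,$$
so that $g_{\rho_\tau}(x)=\frac1nk(x,X)c_\tau^*$. Since $\dot\rho=\rho$, differentiating the resolvent in $\tau$ is the same as applying $v\,\partial_v$ to it. Integration by parts gives
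$$\dot c^*=\int_0^\infty(v-1)e^{-v}(K+v\rho I)^{-1}y\,dv=-c^*+\rho^{-1}(y-Kc^*). \tag{C.5}$$

*Proof of Theorem 3.2.* For $\tau\ge\tau_0$, put $c_\tau=\rho_\tau^{-1}\int_{\tau_0}^\tau z_\xi\,d\xi$ and write
$$f_\tau(x)=\tfrac1nk(x,X)c_\tau+\operatorname{err}_\tau(x).$$
We use (A.2), Lemma B.5, (C.4) and the bound $1/(n\rho_\tau)\le e^{-(\tau-\xi)}A_\xi$. They give
$$\sup_x|\operatorname{err}_\tau(x)|\le\sqrt n\,M_\tau+\tilde Ce^{-(\tau-\tau_0)}\int_{\tau_0}^\tau\nu_\xi\,d\xi\le\tilde C(1+\tau-\tau_0)e^{-(\tau-\tau_0)}.$$
The last step follows from $\int_{\tau_0}^\tau\nu=P_\tau+\int_{\tau_0}^\tau P$ and Lemma C.2.

Now $\dot c=-c+\rho^{-1}(y-Kc-\operatorname{err}(X))$. By (C.5), the vector $U=e^{\tau-\tau_0}(c-c^*)$ satisfies
$$\frac d{d\tau}|U|\le-\frac{\Lambda}{n\rho}\Big(|U|-\tilde C(1+\tau-\tau_0)\Big),\qquad |U_{\tau_0}|\le\frac{n|y|}\Lambda .$$
Hence $|U_\tau|\le\tilde C(1+\tau-\tau_0)$, and so
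$$\sup_x|f_\tau(x)-g_{\rho_\tau}(x)|\le\tilde C(1+\tau-\tau_0)e^{-(\tau-\tau_0)} .$$
If $T_\tau\le1$, then $\tau\ge\tau_0$, and (C.4) converts this into the stated bound. ∎

*Proof of Corollary 3.3.* At the given times, $T_t\asymp L^{1-2\gamma}$ and $\rho_t=\lambda L^{\gamma-1}/(2\alpha^2)$. Item 1 is Theorem 3.1(a).

For item 2, let $\Omega_\epsilon$ be the set of points $\epsilon$-far from the data. Theorem 3.1(b) gives
$$\liminf\mathcal E(f_t)\ge\inf_{b\in\mathbb R}\|f_*-b\|^2_{L^2(\Omega_\epsilon)} .$$
The right side tends to $\operatorname{Var}(f_*)$ as $\epsilon\to0$.

Item 3 follows from Theorem 3.2. Indeed, $K\succ0$ implies that $g_\rho$ tends uniformly to $\hat f_0$ as $\rho\to0$ and to $0$ as $\rho\to\infty$.

For the last claim, the argument for item 2 gives a constant $T_+$ such that $\mathcal E(f_t)>E$ whenever $T_t\ge T_+$. Theorem 3.2 gives a constant $T_->0$ such that $\mathcal E(f_t)<E$ when $T_t=T_-$ and $\rho_t$ is small enough. At that time $\rho_t=O(\lambda/\sqrt L)$, which is small for large $L$. Both $T_+$ and $T_-$ are independent of $L$ and $\lambda$, and both are reached at $4\lambda t=\log L+O(1)$. ∎

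## D Proofs of Proposition 3.4 and Theorem 3.5

### D.1 Proof of Proposition 3.4

Constants in this subsection are absolute. By Lemma A.1 and continuity, $k_{a,b}(x,x')$ is a continuous positive semidefinite kernel in the pairs $(x,a)$, including $a=0$. Let $\Psi(x,a)$ be a feature map for it in a Hilbert space.

Equip $\mathbb R^n$ with the norm $\|\cdot\|_n$. Define
$$\Psi_\tau w=\big(\langle\Psi(x_i,a_\tau),w\rangle\big)_{i\le n},$$
and let $\Psi_\infty$ be the same operator at scale $0$. Thus $\Psi_\infty\Psi_\infty^*=K$.

With $w_\tau=\int_0^\tau\Psi_\xi^*z_\xi\,d\xi$, equation (A.2) reads $f_\tau(x)=\rho_\tau^{-1}\langle\Psi(x,a_\tau),w_\tau\rangle$. Hence
$$\dot w=\Psi_\tau^*\big(y-\rho^{-1}\Psi_\tau w\big),\qquad \frac d{d\tau}\|w\|^2=2\rho\,\langle y-f_\tau(X),f_\tau(X)\rangle_n\le\tfrac12\rho\|y\|_n^2 .$$
It follows that $\|w_\tau\|\le\sqrt{\rho_\tau}\,\|y\|_n$.

By (C.5), $w^*=\rho\,\Psi_\infty^*c^*$ solves the same differential equation with $\Psi_\infty$ in place of $\Psi_\tau$. Also $g_\rho(x)=\rho^{-1}\langle\Psi(x,0),w^*\rangle$. The bound $\|\Psi_\infty^*(K+\eta I)^{-1}\|\le1/(2\sqrt\eta)$ gives $\|w^*\|\le\sqrt\rho\,\|y\|_n$.

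Let $\tau_1$ satisfy $\rho_{\tau_1}=\omega^{1/6}$. It is nonnegative, because $\omega\le1$ and $\rho_0=\sqrt{\omega/(L\alpha^2)}\le\omega^{1/6}$. For $\xi\ge\tau_1$ we have $La_\xi^2=\omega/\rho_\xi^2\le1$. So Lemma B.5 gives
$$\|\Psi(x,a_\xi)-\Psi(x,0)\|\le C\omega^{1/4}\rho_\xi^{-1/2}.$$

Subtract the equations for $w$ and $w^*$. The term $-\rho^{-1}\Psi_\infty^*\Psi_\infty(w-w^*)$ is dissipative. While $\rho\le1$, the remaining terms give
$$\frac d{d\xi}\|w-w^*\|\le C\omega^{1/4}\rho^{-1/2}\big(\|y\|_n+\rho^{-1}\|w\|\big)\le C\omega^{1/4}\rho^{-1}\|y\|_n .$$
Integrating from $\tau_1$,
$$\|w_\tau-w^*_\tau\|\le\big(2\rho_{\tau_1}^{1/2}+C\omega^{1/4}/\rho_{\tau_1}\big)\|y\|_n\le C\omega^{1/12}\|y\|_n .$$
Therefore $|f_\tau(x)-g_{\rho_\tau}(x)|\le C\rho_\tau^{-1}(\omega^{1/12}+\omega^{1/4})\|y\|_n$, as claimed. ∎

### D.2 Proof of Theorem 3.5 and of (4)

Here constants depend on $d,s,R,\sigma$. The ridge estimates follow the integral-operator method of Caponnetto and De Vito (2007).

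**Setup.** Put $p=d/(d-1)$. The eigenvalues of $k$ satisfy $\mu_j\le Cj^{-p}$ (Bietti and Bach, 2021, Theorem 1; see Yu et al., 2024, Appendix E). Also $\mu_j\le1$.

Let $k_x=k(x,\cdot)$, and define operators on $\mathcal H$ by
$$\Sigma=\mathbb E\,k_x\otimes k_x,\qquad \hat\Sigma=\frac1n\sum_ik_{x_i}\otimes k_{x_i}.$$
By rotation invariance, for every $x$,
$$\|(\Sigma+\eta)^{-1/2}k_x\|_{\mathcal H}^2=\mathcal N(\eta):=\sum_j\frac{\mu_j}{\mu_j+\eta}\le C\eta^{-1/p}.$$

**Concentration.** We use the operator Bernstein inequality (Tropp, 2015, Theorem 7.7.1; Minsker, 2017). Let $Z_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le B$ and $\sum_i\mathbb EZ_i^2\preceq\mathcal V$. For $r\ge\|\mathcal V\|^{1/2}+B/3$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge r\Big)\le C\,\frac{\operatorname{tr}\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{r^2/2}{\|\mathcal V\|+Br/3}\Big).$$

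Apply it with $r=1/2$ to $(\Sigma+\eta_0)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\eta_0)^{-1/2}$, where $\eta_0=(C_2\log n/n)^p$. We may take
$$B=\frac{\mathcal N(\eta_0)}n,\qquad \mathcal V=B\,\Sigma(\Sigma+\eta_0)^{-1}.$$
For a large constant $C_2=C_2(d)$ and large $n$, the event
$$\mathcal G=\{\Sigma+\eta_0\preceq2(\hat\Sigma+\eta_0)\}$$
then has probability at least $1-1/n$.

**Proof of (4).** In the noiseless case, $f_*-\hat f_0$ vanishes on $X$ and has $\mathcal H$-norm at most $\|f_*\|_{\mathcal H}$. On $\mathcal G$, its squared $L^2$ norm is therefore at most $2\eta_0\|f_*\|_{\mathcal H}^2$.

**Ridges $\eta\ge\eta_0$.** Let $\bar f_\eta=(\Sigma+\eta)^{-1}\mathbb E[f_*(x)k_x]$. Since $s\le2$, we have $\|\bar f_\eta-f_*\|_{L^2}\le R\min(1,\eta^{s/2})$. Moreover,
$$\hat f_\eta-\bar f_\eta=(\hat\Sigma+\eta)^{-1}\zeta,\qquad \zeta=\frac1n\sum_i\big(y_i-\bar f_\eta(x_i)\big)k_{x_i}-\eta\bar f_\eta,\qquad \mathbb E\zeta=0 .$$
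On $\mathcal G$ we have $\Sigma+\eta\preceq2(\hat\Sigma+\eta)$. Hence $\|\hat f_\eta-\bar f_\eta\|_{L^2}\le2\|(\Sigma+\eta)^{-1/2}\zeta\|_{\mathcal H}$. The second moment of the last norm is at most $(\sigma^2+R^2)\mathcal N(\eta)/n$. Thus
$$\big(\mathbb E\,1_{\mathcal G}\,\mathcal E(\hat f_\eta)\big)^{1/2}\le R\eta^{s/2}+Cn^{-1/2}\eta^{-1/(2p)}. \tag{D.1}$$

**Ridges $\eta<\eta_0$.** Always $\|\hat f_\eta(X)\|_n\le\|y\|_n$ and $\eta\|\hat f_\eta\|_{\mathcal H}^2\le\|y\|_n^2$. So on $\mathcal G$,
$$\|\hat f_\eta\|_{L^2}^2\le2(1+\eta_0/\eta)\|y\|_n^2. \tag{D.2}$$

**The mixture.** The choice of $\rho_*$ gives $\rho_*^{-1/p}/n=\rho_*^s$. Consequently, for large $n$,
$$v_0:=\eta_0/\rho_*=(C_2\log n)^p\rho_*^{sp}\le\rho_*^{s/2}.$$
Apply Minkowski's inequality to $g_{\rho_*}-f_*=\int_0^\infty e^{-v}(\hat f_{v\rho_*}-f_*)\,dv$. Use (D.1) for $v\ge v_0$ and (D.2) for $v<v_0$, together with $\mathbb E\|y\|_n^2\le R^2+\sigma^2$:
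$$\big(\mathbb E\,1_{\mathcal G}\,\mathcal E(g_{\rho_*})\big)^{1/2}\le C\rho_*^{s/2}\int_0^\infty e^{-v}\big(v^{s/2}+v^{-1/(2p)}\big)dv+C\int_0^{v_0}\big(1+\sqrt{v_0/v}\big)dv\le C\rho_*^{s/2}.$$

**Conclusion.** The hypothesis on $\lambda$ says that $\omega\le\rho_*^{12+6s}$, and $t_*$ is the time at which $\rho_t=\rho_*$. Proposition 3.4 therefore applies and gives
$$\sup_x|f_{t_*}(x)-g_{\rho_*}(x)|\le C\|y\|_n\,\rho_*^{s/2}.$$
Hence $\mathbb E\,1_{\mathcal G}\,\mathcal E(f_{t_*})\le C\rho_*^s$. For $n\ge3/\delta$, Markov's inequality gives $\mathcal E(f_{t_*})\le3C\delta^{-1}\rho_*^s$ with probability at least $1-2\delta/3$.

By Theorem 2.1 and dominated convergence over the data, $\|f^m_{t_*}-f_{t_*}\|_{L^2}^2\le\rho_*^s$ with probability at least $1-\delta/3$ for all sufficiently large $m$. Since $\rho_*^s=n^{-sd/((s+1)d-1)}$, the theorem follows. ∎
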